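# Learning Dynamical Systems with Stability as Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and El Khadir showed that polynomial vector fields can approximate a $C^1$ vector field on $\mathbb{R}^n$ while preserving any one of six convex constraints. We show that for $n\neq4,5$ the asymptotic stability of finitely many equilibria can be preserved as well, with sum of squares certificates. Trajectories starting in prescribed compact parts of the regions of attraction stay close for all time. The equilibria may be degenerate. Their images under any prescribed symmetry must be distinct and must avoid the sets where inequalities are imposed. In particular, for $n\ne4,5$, every globally asymptotically stable field is a limit of polynomial fields whose global stability is certified by sums of squares. For $n=4$ and $n=5$, this last statement is equivalent to the smooth four-dimensional Schoenflies and Poincaré conjectures, respectively.

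## 1. Preliminary: Stability as Side Information

Let $\Omega\subset\mathbb{R}^n$ be compact. All vector fields are $C^1$ on $\mathbb{R}^n$. We compare two fields $f,p$ on a compact set $K$ through

$$\|f-p\|_K:=\max_{x\in K}\|f(x)-p(x)\|,\qquad d_{K,\infty}(f,p):=\sup_{x_0\in K,\ t\ge0}\max\{\|x(t)-y(t)\|,\|\dot x(t)-\dot y(t)\|\},$$

where $x$ and $y$ are the trajectories of $f$ and $p$ from $x_0$.

Theorem 1 of Ahmadi and El Khadir (2020) says that a field $f$ with one of the properties below is a uniform limit on $\Omega$ of polynomial fields with the same property. We take (ii) from their journal version (2023), and (v) in the form in which they prove it.

(i) Interpolation: $f(x_j)=y_j$ at finitely many points of $\Omega$.

(ii) Symmetry: $f(\sigma(\gamma)x)=\rho(\gamma)f(x)$ for two linear representations $\sigma,\rho$ of a finite group $G$.

(iii) Nonnegativity: each $f_i$ has a prescribed weak sign on a compact set $B_i\subseteq\Omega$.

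(iv) Monotonicity: each $\partial f_i/\partial x_j$ has a prescribed weak sign on a compact set $B_{ij}\subseteq\Omega$.

(v) Invariance: $\langle f,\nabla h_j\rangle\ge0$ on $B\cap\{h_j=0\}$. Here $B=\{h_1\ge0,\dots,h_m\ge0\}\subseteq\Omega$, and the $h_j$ are $C^1$, concave, and positive at a common point $\bar x$.

(vi) Gradient or Hamiltonian structure.

A finite list $S$ of such constraints is *admissible* if it has at most one constraint of type (ii) or (vi), and some field $u$ satisfies $S$ with all inequalities strict. Any single constraint satisfied by $f$ is admissible:

| Constraint | (i), (ii), (vi) | (iii) | (iv) | (v) |
|---|---|---|---|---|
| Field $u$ | $f$ | $u_i=\pm1$ | $u_i=\sum_j\pm x_j$ | $\bar x-x$ |

Let $Z$ be the union of the compact sets on which $S$ imposes inequalities. Take $G$ trivial if $S$ has no symmetry. Points $a_1,\dots,a_r$ are *free* if the points $\sigma(\gamma)a_i$ are distinct for distinct pairs $(\gamma,i)$ and lie outside $Z$.

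A field satisfies $\mathbf{Stab}(a,K)$ if $a$ is an asymptotically stable equilibrium whose region of attraction contains $K$. Unlike (i)–(vi), this constraint is not convex in general. For a polynomial field $p$ with $p(a)=0$, an *sos certificate* of $\mathbf{Stab}(a,K)$ consists of a polynomial $W$, a scalar $c>0$, and sums of squares (sos) $s_0,s_1$ such that $W(a)=0$, $W<1$ on $K$, and

$$W-c\|x-a\|^2\ \text{is sos},\qquad -\langle\nabla W,p\rangle-c\|x-a\|^2=s_0+s_1(1-W).\tag{1}$$

The certificate is *global* if $s_1=0$. It then proves that $a$ is globally asymptotically stable. We call a field *GAS* if the origin is globally asymptotically stable.

A *domain* is a compact smooth $n$-dimensional submanifold of $\mathbb{R}^n$ with boundary. A *disc* is a domain diffeomorphic to the closed unit ball. A *trapping domain* of an asymptotically stable equilibrium $a$ is a domain inside its region of attraction, with $a$ in its interior, along whose boundary $f$ points strictly inward. We call $a$ *standard* if its trapping domains are discs.

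### 1.1. Statement of the results

**Theorem 1** *Let $f$ satisfy an admissible list $S$ and $\mathbf{Stab}(a_i,K_i)$ for $i=1,\dots,r$, where the $K_i$ are compact and the $a_i$ are free. For every $\varepsilon>0$ there is a polynomial field $p$ that satisfies $S$ exactly and such that*

*(a) $\|f-p\|_\Omega\le\varepsilon$, and $d_{K_i,\infty}(f,p)\le\varepsilon$ for each $i$;*

*(b) $p(a_i)=0$, the Jacobian $Dp(a_i)$ is Hurwitz, and $a_i$ attracts almost every point of $K_i$.*

*If the $a_i$ are standard, which always holds when $n\neq4,5$, then $p$ can be chosen so that, in addition,*

*(c) $p$ satisfies each $\mathbf{Stab}(a_i,K_i)$, with an sos certificate;*

*(d) the certificate is global, provided that $r=1$, $\Omega\subseteq K_1$, and $S$ has no symmetry constraint.*

The theorem of Ahmadi and El Khadir is the case of a single constraint and $r=0$. Section 5 shows that freeness cannot be dropped in general. It also treats cooperative systems on a box, where the equilibrium is not free.

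The two exceptional dimensions are governed by two conjectures. The *smooth Schoenflies conjecture* says that a domain in $\mathbb{R}^4$ with boundary diffeomorphic to $S^3$ is a disc. The *smooth Poincaré conjecture* says that a closed smooth 4-manifold homotopy equivalent to $S^4$ is diffeomorphic to $S^4$. Limits below are uniform on compact sets.

**Theorem 2** *A GAS field is a limit of polynomial fields with global sos certificates at the origin if and only if its equilibrium is standard. For $n=4$ (resp. $n=5$), the following are equivalent.*

1. *The smooth Schoenflies (resp. Poincaré) conjecture holds.*
2. *Every asymptotically stable equilibrium of a field on $\mathbb{R}^n$ is standard.*
3. *Every GAS field on $\mathbb{R}^n$ is a limit of polynomial fields with global sos certificates at the origin.*
4. *Every GAS gradient field on $\mathbb{R}^n$ is a limit of GAS polynomial gradient fields.*

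Our last theorem explains why Theorem 1 comes without a degree bound.

**Theorem 3** *Fix $n\ge6$ and $\nu\ge1$, and let $\Omega$ be the unit ball. Let $\mathcal F$ be the set of smooth GAS gradient fields whose partial derivatives of orders $0,\dots,\nu$ are bounded by $1$ on $\Omega$. Let $d(k)$ be the least $d$ such that every $f\in\mathcal F$ is within $1/k$ on $\Omega$ of a GAS polynomial gradient field of degree at most $d$. Then $d(k)$ is finite for every $k$, but no computable function bounds it.*

### 1.2. Related work

Ahmadi and El Khadir (2023) propose extending their approximation results to nonconvex side information such as stability.

An exponentially stable field has polynomial Lyapunov functions on bounded regions (Peet, 2009; Peet and Papachristodoulou, 2012; Zhao et al., 2026). Proposition 9 is a variant of this fact. Harting et al. (2026) approximate locally exponentially stable fields by stable neural models. We assume no rate of convergence, so stability can be lost under arbitrarily small smooth perturbations of $f$. Even a GAS polynomial field may have no polynomial Lyapunov function, globally (Ahmadi et al., 2011) or locally (Ahmadi and El Khadir, 2018).

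The topology of Lyapunov sublevel sets (Proposition 5) goes back to Wilson (1967). Grüne et al. (1999) and Kvalheim and Sontag (2025) use it to linearize stable fields by changes of coordinates, and Kvalheim (2025) uses it to connect them by homotopies. Kvalheim and Sontag show that their smooth linearization statement for $n=5$ is equivalent to the Poincaré conjecture, and we borrow their use of a theorem of Hirsch. Jongeneel (2026) relates the same conjecture to Morse Lyapunov functions. Here the topology serves to build a uniformly small perturbation that respects side information. The derivation of noncomputable degrees from the unrecognizability of spheres follows Nabutovsky (1989).

## 2. Proof of Theorem 1

We first modify $f$ near each $a_i$ so that its stability becomes robust. We then approximate by polynomials and construct the certificates. Three tools are used throughout.

**Lemma 4 (Converse Lyapunov theorem; Wilson, 1969)** *On the region of attraction of an asymptotically stable equilibrium $a$ there is a smooth function $V$ with compact sublevel sets such that $V(a)=0$, and $V>0$ and $\langle\nabla V,f\rangle<0$ away from $a$.*

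We call $V$ a *Lyapunov function*. Its sublevel sets at positive levels are trapping domains.

**Proposition 5** *Any two trapping domains of $a$ are diffeomorphic. They are discs if $Df(a)$ is Hurwitz, if $n\ne4,5$, or if $n\in\{4,5\}$ and the corresponding conjecture holds.*

**Proof** Multiply $f$ by a positive function to make its flow complete. Every nonconstant orbit tending to $a$ enters a trapping domain $\Delta$ and never leaves it. It cannot lie in $\Delta$ for all negative times, because $V$ is bounded on $\Delta$. So it crosses $\partial\Delta$ exactly once, and the flow identifies the punctured region of attraction with $\partial\Delta\times\mathbb{R}$.

In these coordinates $\Delta\setminus\{a\}=\{t\ge0\}$. A second trapping domain corresponds to $\{t\ge\tau(y)\}$, with $\tau$ of class $C^1$. Choose $\zeta$ with $\zeta(0)=1$, $\zeta(t)=0$ for large $t$, and $|\zeta'|\max|\tau|<1$. The map $(y,t)\mapsto(y,t+\tau(y)\zeta(t))$ is the identity near $a$ and gives a $C^1$ diffeomorphism between the two domains. They are therefore smoothly diffeomorphic.

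If $Df(a)$ is Hurwitz, a small ellipsoid is a trapping domain. In general, the flow contracts $\Delta$ into a round ball inside $\Delta$, so $\Delta$ is contractible. This settles $n\le2$.

For $n\ge3$, the boundary $\partial\Delta\simeq\Delta\setminus\{a\}$ is simply connected and has the homology of a sphere. For $n=3$, Alexander's theorem shows that $\Delta$ is a disc. For $n=4$, Perelman's theorem gives $\partial\Delta\cong S^3$ (Morgan and Tian, 2007), so the Schoenflies conjecture applies. Finally, a compact contractible smooth $n$-manifold is a disc if $n\ge6$ and its boundary is simply connected, or if $n=5$ and its boundary is diffeomorphic to $S^4$ (Milnor, 1965, §9, Propositions A and C). ■

**Lemma 6 (Gluing)** *Let $U_1,U_2$ be smooth on an inner or outer collar of the boundary of a domain. Suppose both are constant on the boundary, with gradients pointing strictly outward. For a suitable constant $C$, one can pass smoothly from $U_1$ on the inner side to $U_2+C$ on the outer side, within a thin layer of the collar and without critical points.*

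**Proof** On a thin layer, $\langle\nabla U_1,\nabla U_2\rangle>0$. Let $\kappa$ be a smooth nondecreasing function of $U_1$ that goes from $0$ to $1$ in this layer, and take $C$ with $U_2+C>U_1$ there. The gradient of $(1-\kappa)U_1+\kappa(U_2+C)$ is

$$(1-\kappa)\nabla U_1+\kappa\nabla U_2+(U_2+C-U_1)\kappa'\,\nabla U_1.$$

Its inner product with $\nabla U_1$ is positive. ■

We also use the *disc theorem* (Palais, 1960): every disc is mapped onto the unit ball by a diffeomorphism $\Psi$ of $\mathbb{R}^n$ that is the identity outside a compact set.

### 2.1. If the time horizon is infinite

The following is a form of the classical principle of total stability.

**Proposition 7** *Let $V$ be a Lyapunov function of $f$ and $K=\{V\le1\}$. Then $d_{K,\infty}(f,p)\to0$ as $\|f-p\|_K\to0$.*

**Proof** Let $L$ be a Lipschitz constant of $f$ on $K$, and put $\eta=\|f-p\|_K$. Given $\varepsilon'>0$, choose $\alpha\in(0,1)$ such that $\{V\le\alpha\}$ has diameter at most $\varepsilon'$. There is $\kappa>0$ such that, for all small $\eta$, both $\langle\nabla V,f\rangle$ and $\langle\nabla V,p\rangle$ are at most $-\kappa$ on $\{\alpha\le V\le1\}$.

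Both trajectories therefore stay in $K$, and they lie in $\{V\le\alpha\}$ from time $T=1/\kappa$ on. Before that time, Gronwall's lemma gives $\|x-y\|\le\eta Te^{LT}$. For small $\eta$ we get $\|x-y\|\le\varepsilon'$ and $\|\dot x-\dot y\|\le L\varepsilon'+\eta$ at all times. ■

### 2.2. If an equilibrium is degenerate

We switch $f$ off near the equilibrium and replace it by a slow gradient flow.

**Proposition 8** *Let $V$ be a Lyapunov function of $f$ at $a$, and let $\Delta=\{V\le2\}$. Let $N$ be an open ball about $a$ with $\bar N\subset\operatorname{int}\Delta$. There exist a field $w$ with compact support in $N$, a smooth function $U$ on $\Delta$, and $\delta>0$ with the following properties.*

1. *$\|w\|_{\bar N}\le2\|f\|_{\bar N}$, and $w$ is a gradient if $f$ is.*
2. *The critical points of $U$ are nondegenerate and form a finite set $E\subset N$. The only local minimum is $a$. If $a$ is standard, then $E=\{a\}$.*
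3. *The field $g=f+w$ equals $-\delta\nabla U$ near $E$, and $\langle\nabla U,g\rangle\le-\delta\|\nabla U\|^2$ on $\Delta$.*

**Proof** Choose a $C^1$ function $\lambda:\mathbb{R}^n\to[0,1]$ that vanishes near $a$ and equals $1$ outside a compact subset of $N$.

If $f=-\nabla F$, we make a specific choice. Normalize $F(a)=0$. Since $F$ strictly decreases along nonconstant trajectories, $m:=\min_{\partial N}F>0$. Put $\lambda=\mu(F)$ on $N$, where $\mu:\mathbb{R}\to[0,1]$ is smooth, equals $0$ below $m/3$, and equals $1$ above $2m/3$. Then $(\lambda-1)f$ is the gradient of $-\int_F^m(1-\mu)$, extended by zero outside $N$.

Take $\alpha>0$ so small that $\lambda$ vanishes near $\Delta_0=\{V\le\alpha\}$. The connected manifold $\Delta_0$ has a Morse function $U_0$ that is constant on $\partial\Delta_0$, has outward gradient there, and has $a$ as its only local minimum (Milnor, 1965, Theorem 8.1, index 0). If $a$ is standard, we take instead $U_0=\|\phi\|^2$, where $\phi$ is a diffeomorphism from $\Delta_0$ onto the unit ball with $\phi(a)=0$. Glue $U_0$ to $V$ just inside $\partial\Delta_0$ by Lemma 6. The result $U$ has property 2, and $\nabla U=\nabla V$ on $\{\alpha\le V\le2\}$.

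Let $\chi$ be smooth, compactly supported in $N$, and equal to $1$ on an open neighborhood $O$ of the support of $1-\lambda$. Define

$$g=\lambda f-\delta\nabla(\chi U),\qquad w=g-f.$$

Property 1 holds for small $\delta$, and $g=-\delta\nabla U$ on $\Delta_0$. On $O$ we have

$$\langle\nabla U,g\rangle=\lambda\langle\nabla V,f\rangle-\delta\|\nabla U\|^2\le-\delta\|\nabla U\|^2.$$

On the compact set $\Delta\setminus O$ we have $\langle\nabla U,g\rangle=\langle\nabla V,f\rangle+O(\delta)$, and the first term has a negative maximum there. So property 3 holds for small $\delta$. ■

### 2.3. If $f$ satisfies an admissible list

We now prove (a), (b), and the stability claim in (c). A Hamiltonian flow preserves volume, so in that case $r=0$.

Scale a Lyapunov function $V_i$ at $a_i$ so that $K_i\subseteq\{V_i\le1\}$, and enlarge $K_i$ to this set. Put $\Delta_i=\{V_i\le2\}$, and let $D$ be a closed ball containing $\Omega$ and every $\Delta_i$. By Proposition 7, (a) holds once $\|f-p\|_D$ is small enough. For any field $w$, the field

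$$w^\sharp(x):=\sum_{\gamma\in G}\rho(\gamma)\,w(\sigma(\gamma)^{-1}x)$$

satisfies (ii).

*Step 1: local modification.* Every $\sigma(\gamma)a_i$ is a zero of $f$. By freeness, it lies in no $\Delta_j$ when $\gamma\ne1$. Hence, for small balls $N_i$ about the $a_i$, the sets $\sigma(\gamma)\bar N_i$

- are pairwise disjoint and miss $Z$,
- contain no interpolation point except possibly their centers, and
- miss every $\Delta_j$ when $\gamma\ne1$.

Proposition 8 gives $w_i,U_i,E_i,\delta_i$. Since $w_i(a_i)=0$, the field $g=f+\sum_iw_i^\sharp$ satisfies $S$. It equals $f+w_i$ on $\Delta_i$. Shrinking the $N_i$ makes $\|f-g\|_D$ as small as we wish. We fix $g$ from now on and put $E=\bigcup_iE_i$.

*Step 2: strict inequalities.* Let $u$ satisfy $S$ with strict inequalities. For $e\in E_i$, take a bump function $\chi_e$ supported in $N_i$, equal to $1$ near $e$ and to $0$ near the other points of $E$. Subtract from $u$ all the fields $\big(\nabla(\chi_e\langle u(e),x-e\rangle)\big)^\sharp$.

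The new $u$ vanishes on $E$ and is unchanged near $Z$. It is also unchanged at the interpolation points: if $\sigma(\gamma)a_i$ is one of them, then $u(a_i)$ was already zero. For small $s>0$, the field $g_s=(1-s)g+su$ therefore satisfies $S$ with strict inequalities, vanishes on $E$, and is close to $g$ in $C^1(D)$.

*Step 3: polynomial approximation.* Let $X$ be the linear space of fields obeying the constraint of type (ii) or (vi) in $S$, or the space of all fields if there is none. Its polynomial members are dense in $X$ for the $C^1(D)$ norm. This follows from the Weierstrass theorem with derivatives, by averaging over $G$ in case (ii) and by approximating the potential in $C^2$ in case (vi).

Consider evaluation at the interpolation points and at $E$. The image of the polynomial members of $X$ under this map is finite-dimensional, hence closed, so it contains the values of $g_s$. A fixed linear right inverse on this image corrects small errors in these values by small polynomial members of $X$. We obtain polynomial fields $p\in X$, arbitrarily $C^1(D)$-close to $g_s$, that agree with $g_s$ at all these points. Once close enough, they satisfy $S$.

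*Step 4: stability.* Nondegeneracy gives $\|\nabla U_i\|\ge c\operatorname{dist}(x,E_i)$ on $\Delta_i$ for some $c>0$. Since $p-g$ vanishes on $E_i$, we also have $\|p-g\|\le\|p-g\|_{C^1(D)}\operatorname{dist}(x,E_i)$ there. If $p$ is close enough to $g$, it points inward along $\partial\Delta_i$ and

$$\langle\nabla U_i,p\rangle\le-\tfrac{\delta_i}{2}\|\nabla U_i\|^2\quad\text{on }\Delta_i.$$

By LaSalle's principle, every trajectory of $p$ in $\Delta_i$ converges to some $e\in E_i$.

The matrix $Dp(e)$ is close to $-\delta_i\nabla^2U_i(e)$. It is thus Hurwitz for $e=a_i$. For $e\ne a_i$ it is hyperbolic and unstable, so the stable manifold of $e$ has measure zero. This proves (a) and (b). If $a_i$ is standard, then $E_i=\{a_i\}$ and $p$ satisfies $\mathbf{Stab}(a_i,K_i)$.

### 2.4. If $p$ is exponentially stable

The next proposition completes the proof of (c). We translate the equilibrium to the origin.

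**Proposition 9** *Let a polynomial field $p$ satisfy $\mathbf{Stab}(0,K)$, with $K$ compact and $Dp(0)$ Hurwitz. Then $p$ has an sos certificate in which the origin is the only critical point of $W$ on $\mathbb{R}^n$.*

Its proof uses a special case of a known Positivstellensatz.

**Lemma 10 (Scheiderer, 2003; Marshall, 2006)** *Let $q,h$ be polynomials with $\{h\ge0\}$ compact and $h(0)>0$. If $q(0)=0$ and $q\ge c\|x\|^2$ on $\{h\ge0\}$ for some $c>0$, then $q=s_0+s_1h$ with $s_0,s_1$ sos.*

We also need the following fact. If $P-c\|x\|^2$ is sos for some $c>0$, then for every polynomial $s$,

$$C(1+P)^m-s\ \text{ is sos for some } C>0,\ m\in\mathbb{N}.\tag{2}$$

For $P=\|x\|^2$, this holds because $(1+\|x\|^2)^m$ has a positive definite diagonal Gram matrix in the monomials of degree at most $m$. In general we may assume $c\le1$, and then $(1+P)^m-c^m(1+\|x\|^2)^m$ is sos. The high-degree perturbations below are in the spirit of Lasserre and Netzer (2007).

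**Proof (Proof of Proposition 9)** Take a Lyapunov function of $p$ and add $\theta(Q_0)$ to it. Here $Q_0$ is a quadratic Lyapunov function of $Dp(0)$, and $\theta$ is smooth, nondecreasing, the identity near $0$, and constant beyond a small threshold. The sum $V$ is a Lyapunov function with $\nabla^2V(0)\succ0$. Scale it so that $V<1$ on $K$. On $\Delta=\{V\le2\}$ we have

$$-\langle\nabla V,p\rangle\ge c_0\|x\|^2\quad\text{for some }c_0>0.\tag{3}$$

By Proposition 5, $\Delta$ is a disc. Take $\Psi$ from the disc theorem and glue $V$ to $\|\Psi\|^2$ just outside $\Delta$. The resulting function $U$ equals $V$ on $\Delta$ and has the origin as its only critical point. It equals $\|x\|^2$ plus a constant for $\|x\|\ge R$, where $R$ is large and $\Delta\subset\{\|x\|<R\}$. In particular, $U\ge2$ outside $\Delta$.

Let $Q$ be a polynomial that is $C^2$-close to $U$ on $\{\|x\|\le3R\}$, with $Q(0)=0$ and $\nabla Q(0)=0$. Then $Q\ge2c\|x\|^2$ on this ball for some $c>0$, and $\langle x,\nabla Q\rangle>0$ for $R\le\|x\|\le3R$. Put $t=\|x\|^2/(4R^2)$. Lemma 10 gives $Q-c\|x\|^2=s_0+s_1(1-t)$. By (2), choose $C,m$ such that $C(1+t)^m-s_1$ is sos. For even $\ell\ge2$, define

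$$W=Q+Ct^\ell(1+t)^m.$$

Then

$$W-c\|x\|^2=s_0+s_1(1-t+t^\ell)+t^\ell\big(C(1+t)^m-s_1\big).$$

This is sos, because the univariate polynomial $1-t+t^\ell$ is nonnegative on $\mathbb{R}$.

The added term increases along rays. For large $\ell$, its radial derivative dominates that of $Q$ on $\{\|x\|\ge3R\}$, where $t\ge9/4$. So $\langle x,\nabla W\rangle>0$ for $\|x\|\ge R$. On $\{\|x\|\le R\}$ we have $t\le1/4$, and the added term tends to zero in $C^2$. Given $\eta>0$, we can therefore arrange

$$|W-U|\le\eta,\qquad\|\nabla W-\nabla U\|\le\eta\|x\|\qquad\text{for }\|x\|\le R.$$

For small $\eta$, the origin is the only critical point of $W$, we have $W<1$ on $K$, and $\{W\le1\}\subseteq\Delta$. Since $p(x)=O(\|x\|)$, inequality (3) gives $-\langle\nabla W,p\rangle\ge\frac{c_0}{2}\|x\|^2$ on $\Delta$. Decrease $c$ so that $c<c_0/2$. Lemma 10 with $h=1-W$ now gives the identity in (1). ■

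### 2.5. If stability is to hold globally

**Proposition 11** *Let $p,K,W$ be as in Proposition 9, and let $x_1,\dots,x_J\in K$. There are univariate polynomials $\psi_\ell$ such that the fields $p_\ell=p-\psi_\ell(W)\nabla W$ have global sos certificates, agree with $p$ at each $x_j$, satisfy $Dp_\ell(0)=Dp(0)$, and converge to $p$ in $C^1$ on $K$.*

Here we use a second Positivstellensatz.

**Lemma 12 (Krivine–Stengle; Bochnak et al., 1998, Theorem 4.4.2)** *If a polynomial $q$ is positive wherever $W\ne0$, then $s_2q=W^{2k}+s_3$ for some $k\in\mathbb{N}$ and some sos $s_2,s_3$.*

**Proof (Proof of Proposition 11)** Let $s_0,s_1,c$ be as in (1), and apply Lemma 12 to $q=\|\nabla W\|^2$. By (2), choose $C,m$ such that $s_4=C(1+W)^m-s_1s_2$ is sos. For even $\ell\ge2$, put

$$\omega(t)=\prod_{j=1}^J\Big(\frac{t-W(x_j)}{1-W(x_j)}\Big)^2,\qquad\psi_\ell(t)=C(1+t)^m\omega(t)\,t^\ell.$$

Substitution gives

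$$-\langle\nabla W,p_\ell\rangle-c\|x\|^2=s_0+s_1\big(1-W+\omega(W)W^{\ell+2k}\big)+\omega(W)W^\ell\big(s_4\|\nabla W\|^2+s_1s_3\big).$$

The polynomial $1-t+\omega(t)t^{\ell+2k}$ is nonnegative for $t\le1$. It is also nonnegative for $t\ge1$, where $\omega\ge1$. Hence the right-hand side is sos.

Finally, $\psi_\ell$ vanishes at $0$ and at each $W(x_j)$. Since $0\le W\le\max_KW<1$ on $K$, the correction tends to zero there together with its derivatives. ■

To prove (d), apply Proposition 11 to the field $p$ of Section 2.3 and the interpolation points. The correction is a gradient, so gradient structure is preserved. The inequalities of $S$ are strict for $p$ on $Z\subseteq K_1$, so they hold for $p_\ell$ when $\ell$ is large. Property (a) needs only closeness on $K_1$, by Proposition 7. This completes the proof of Theorem 1. ■

## 3. Proof of Theorem 2

The obstruction is that a polynomial Lyapunov function forces trapping domains to be discs.

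**Proposition 13** *Let $\Delta$ be a domain with the origin in its interior, and let $W$ be a polynomial with no critical point in $\Delta\setminus\{0\}$. Suppose that at each point of $\partial\Delta$ some strictly inward vector $v$ satisfies $\langle\nabla W,v\rangle<0$. Then $\Delta$ is a disc.*

**Proof** The minimum of $W$ on $\Delta$ can be attained only at the origin. For small $x\ne0$, the vector $\nabla W(x)$ is not a negative multiple of $x$. Otherwise, the curve selection lemma would give an analytic arc leaving the origin along which $W$ decreases (Milnor, 1968, Corollary 3.4).

On a small sphere about the origin, the vector $-x/\|x\|-\nabla W/\|\nabla W\|$ therefore points strictly into the sphere and decreases $W$. Let $A$ be the compact region between this sphere and $\partial\Delta$. A partition of unity gives a smooth field $Y$ on $A$ with $\langle\nabla W,Y\rangle<0$ that enters through $\partial\Delta$ and exits through the sphere. Since $W$ decreases at a uniform rate, every orbit crosses $A$ in finite time. So $A\cong S^{n-1}\times[0,1]$, and $\Delta$ is a ball with a collar attached. ■

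Let $f$ be GAS with trapping domain $\Delta$. Any field $p$ close enough to $f$ on $\Delta$ points inward along $\partial\Delta$. If $p$ has a global certificate at the origin, Proposition 13 applies to its $W$. If $p$ is a GAS polynomial gradient field, the proposition applies to its potential. In both cases $\Delta$ is a disc.

Together with Theorem 1(d), this proves the first claim of Theorem 2. Proposition 5 gives $1\Rightarrow2$, and Theorem 1(d) gives $2\Rightarrow3$ and $2\Rightarrow4$. Conversely, either 3 or 4 implies that the trapping domains of all GAS gradient fields are discs. We deduce statement 1 from this, using the next lemma.

**Lemma 14** *Let $s:\mathbb{R}^n\setminus\{0\}\to\mathbb{R}$ be smooth without critical points, with $s\to-\infty$ at the origin and $s\to+\infty$ at infinity. Then $\{s\le0\}\cup\{0\}$ is a trapping domain of a smooth GAS field $-\nabla V$, where $V$ is a function of $s$.*

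**Proof** Let $\beta$ be smooth and unbounded, with $\beta=0$ on $(-\infty,0]$ and $\beta'>0$ on $(0,\infty)$. Each $\beta(s+j)$ vanishes near the origin, so it is smooth on $\mathbb{R}^n$. If $c_j>0$ decreases fast enough, $V=\sum_{j\ge0}c_j\beta(s+j)$ converges with all derivatives on compact sets. It tends to infinity at infinity, and away from the origin $\nabla V$ is a positive multiple of $\nabla s$. ■

### 3.1. If $n=5$

Let $\Sigma$ be a smooth homotopy 4-sphere. By Hirsch (1965, Theorem 2), there is a smooth function $H:S^5\to[0,1]$ whose only critical points are a minimum of value $0$ and a maximum of value $1$, and whose other level sets are diffeomorphic to $\Sigma$. Identify the complement of the maximum with $\mathbb{R}^5$, placing the minimum at the origin. Lemma 14 with $s=\log(H/(1-H))$ gives a trapping domain bounded by $\Sigma$. This domain is a disc, so $\Sigma\cong S^4$.

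### 3.2. If $n=4$

Let $\Delta\subset\mathbb{R}^4$ be a domain with $\partial\Delta\cong S^3$ and the origin in its interior. Let $\Delta'$ be the closure of its complement in $S^4$. Capping both with balls gives closed manifolds $M,M'$ with $M\#M'\cong S^4$. The infinite connected sum argument of Mazur (1959) gives

$$M\setminus\{\text{point}\}\cong M\#(M'\#M)\#\cdots\cong(M\#M')\#(M\#M')\#\cdots\cong\mathbb{R}^4.$$

Removing the cap and using the disc theorem, we get $\Delta\setminus\{0\}\cong S^3\times(-\infty,0]$. In the same way, $\Delta'\setminus\{\infty\}\cong S^3\times[0,\infty)$. After matching collars along $\partial\Delta$, the second coordinate is a function $s$ as in Lemma 14. So $\Delta$ is a trapping domain of a GAS gradient field, and hence a disc. ■

## 4. Proof of Theorem 3

By the Arzelà–Ascoli theorem, $\mathcal F$ contains a finite $1/(2k)$-net for $\|\cdot\|_\Omega$. Applying Theorem 1(d) to its members shows that $d(k)$ is finite. For the lower bound we recall a smooth form of Novikov's theorem.

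**Lemma 15 (Nabutovsky, 1995, Appendix)** *Fix $n\ge6$. No algorithm decides, given $h\in\mathbb{Q}[x_1,\dots,x_n]$ with a nonempty compact zero set on which $\nabla h\ne0$, whether that set is diffeomorphic to $S^{n-1}$.*

Suppose that $d\le b$ for a computable function $b$. We construct such an algorithm.

Choose the sign of $h$ so that $\Delta=\{h\ge0\}$ is compact. The zero set is a sphere exactly when $\Delta$ is a disc (Milnor, 1965, §9, Proposition D). After a rational translation and dilation of $\mathbb{R}^n$ and a rescaling of $h$, we may assume

$$\Delta\subseteq\Omega,\qquad h(0)>2,\qquad\|\nabla h\|\ge1\ \text{ on }\{0\le h\le2\}.$$

These normalizations can be found by search, since Tarski's algorithm checks them. The domains $\{h\ge\alpha\}$ with $0\le\alpha\le2$ are then all diffeomorphic.

Fix once and for all a smooth nonincreasing function $\theta$ that is constant on $(-\infty,0]$ and on $[2,\infty)$, with $\theta'(1)=-1$. Compute a positive integer $M$ bounding the partial derivatives of $\theta\circ h$ of order at most $\nu+1$ on $\Omega$. Then use Tarski's algorithm to decide whether some polynomial $W$ of degree at most $b(4M)+1$ satisfies the hypotheses of Proposition 13 on $\{h\ge1\}$. If one does, $\Delta$ is a disc.

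Conversely, suppose that $\Delta$ is a disc. As in Propositions 8 and 9, glue $-h$ to $\|\phi\|^2$ inside $\{h\ge2\}$ and to $\|\Psi\|^2$ outside $\Delta$. This gives a smooth function $U$ that tends to infinity, has the origin as its only critical point, and satisfies $\nabla U=-\nabla h$ on $\{0\le h\le2\}$. The field

$$f=-\nabla\Big(\frac{\theta(h)}{2M}+\delta U\Big)=-\Big(\delta-\frac{\theta'(h)}{2M}\Big)\nabla U$$

is GAS for every $\delta>0$, and it belongs to $\mathcal F$ for small $\delta$.

On $\{h=1\}$, the field $f$ is an inward normal of length greater than $1/(2M)$. Every field within $1/(4M)$ of $f$ therefore points inward there. By assumption, one such field is a GAS polynomial gradient of degree at most $b(4M)$, and its potential passes the test. The algorithm thus decides whether $\Delta$ is a disc, contradicting Lemma 15. ■

## 5. Equilibria That Are Not Free

### 5.1. If $f$ is cooperative on a box

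The epidemiological example of Ahmadi and El Khadir (2023) imposes an invariant box, cooperativity, and an equilibrium at a corner. When that corner attracts the box, this property too can be preserved, in every dimension.

**Proposition 16** *Let $\Omega=[0,1]^n$ be invariant under $f$, with $\partial f_i/\partial x_j\ge0$ on $\Omega$ for $i\ne j$. Suppose all trajectories in $\Omega$ tend to the origin. For every $\varepsilon>0$, some polynomial field $p$ has these three properties, an sos certificate of $\mathbf{Stab}(0,\Omega)$, and $d_{\Omega,\infty}(f,p)\le\varepsilon$.*

**Proof** We use the comparison principle for cooperative systems (Smith, 1995, Chapter 3). Note that $f(0)=0$. If $Df(0)$ had an eigenvalue with positive real part, the Perron–Frobenius theorem would give an eigenvector $v\ge0$ with a positive eigenvalue. Then $f(tv)\ge0$ for small $t>0$, where invariance covers the zero coordinates of $v$. The trajectory from $tv$ would be nondecreasing and could not tend to the origin.

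For $s>0$, the field $g=f-sx$ therefore has a Hurwitz Jacobian at the origin. It is cooperative and leaves $\Omega$ invariant. Its trajectories lie below the trajectory of $f$ from $(1,\dots,1)$, so they tend to the origin uniformly.

Let $p$ be a tensor-product Bernstein polynomial of $g$. It vanishes at the origin and inherits cooperativity and the sign conditions on the faces. As its degree grows, $p\to g$ in $C^1(\Omega)$. A quadratic Lyapunov function of $Dg(0)$ then shows that $p$ attracts a fixed neighborhood of the origin in $\Omega$. By Gronwall's lemma, all trajectories from $\Omega$ reach this neighborhood. Proposition 9 supplies the certificate.

For both $f$ and $p$, the trajectory from $(1,\dots,1)$ is nonincreasing and dominates all others. Choose a time $T$ at which that of $f$ is small. If $\|f-p\|_\Omega$ is small, corresponding trajectories are close up to time $T$, and all are small afterwards. The velocities are compared as in Proposition 7. ■

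### 5.2. If $f$ satisfies (ii), (iii), or (iv) at the equilibrium

In each of these cases, Theorem 1 fails without freeness.

*Nonnegativity.* The planar field $f=-\|x\|^4x+\|x\|^2\sin(1/\|x\|)(-x_2,x_1)$ is $C^1$ and GAS. Let $\Omega$ be the unit ball and $B_1=\Omega\cap\{f_1\ge0\}$. This set accumulates at the origin along every nonhorizontal ray. If $p(0)=0$ and $p_1\ge0$ on $B_1$, then $\nabla p_1(0)=0$, so (b) fails.

*Monotonicity.* The scalar field $f=-x^3(2+\sin(1/x))$ is $C^1$ and GAS, and $f'\ge0$ on $\{0\}\cup\{1/(2\pi k):k\ge1\}$. A polynomial with this property is nondecreasing on some interval $[0,\eta]$. The origin is then not an asymptotically stable equilibrium of it.

*Symmetry.* Let $G=\mathbb{Z}/5$ act on $\mathbb{R}^6=\mathbb{C}^3$ by scalars, with $\sigma=\rho$, and put $L=S^5/G$. The Whitehead group of $G$ is nonzero. Hence there is an $h$-cobordism $C$ from $L$ to a manifold $L'$ that is not a product, and it has an inverse $C'$ such that $C\cup C'$ and $C'\cup C$ are products (Milnor, 1966, §§6, 11). Regrouping as in Stallings (1965) gives

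$$(\mathbb{R}^6\setminus\{0\})/G=L\times\mathbb{R}\cong\cdots\cup C\cup C'\cup C\cup\cdots\cong L'\times\mathbb{R}.$$

Apply Lemma 14 to the last coordinate. We get an equivariant GAS field with a trapping domain $\Delta$ that is the unit ball with the universal cover of $C$ attached.

Suppose a nearby equivariant field $p$ satisfied $\mathbf{Stab}(0,\Delta)$ with $Dp(0)$ Hurwitz. It would have a small $G$-invariant trapping ellipsoid $\mathcal E$, and its flow would make $(\Delta\setminus\operatorname{int}\mathcal E)/G$ a product. But this quotient is $C$ with a collar attached. So (b) and (c) cannot both hold.

We leave two questions open. The first is whether freeness is needed for a general constraint of type (v). The second is whether, for $n=4,5$, every GAS field is a limit of GAS polynomial fields when neither a polynomial Lyapunov function nor gradient structure is required.
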